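# A Short Convergence Proof for Fair Federated Learning via Bounded Group Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

PFFL, the method of Hu, Wu and Smith, trains a federated model under group fairness constraints by combining FedAvg with exponentiated gradient ascent. Its main theorem bounds the duality gap of the averaged iterates, and the original proof imports a full convergence analysis of FedAvg. We give a short, self-contained proof that uses no smoothness, heterogeneity measure or auxiliary sequence of iterates. The original statement is labelled informal, and we show that it is false if read literally. We prove the stated bound under the conditions on which its original proof relies. We also prove the corrected bound for multipliers that are updated only once per epoch.

## 1 Introduction

Bounded Group Loss (BGL) asks that the average loss of every protected group stay below a threshold [2]. Hu, Wu and Smith [6] enforce it in federated learning through a Lagrangian $G(w;\lambda)$ with $Z$ constraints and multipliers satisfying $\|\lambda\|_1\le B$. Their solver runs $E$ epochs of $T$ FedAvg rounds. In notation recalled below, their main result [6, Theorem 1] is

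$$
\max_\lambda G(\bar w;\lambda)-\min_w G(w;\bar\lambda)\le \frac1T\sum_{t=1}^T\frac{\kappa C}{\gamma+t-1}+\frac{B\log(Z+1)}{\eta_\theta ET}+\eta_\theta\rho^2B, \tag{1}
$$

where $C$ is a constant. Most of the work behind (1) lies in a theorem of Li et al. [8], which is applied afresh in every epoch.

In this work we compare all rounds with a single point. A round of FedAvg is then one inexact gradient step, and its error splits into three terms that can be summed directly. Our contributions are as follows.

- We prove (1) from first principles. One argument covers every schedule of equally spaced multiplier updates, and it halves the last term.
- We identify two conditions that the proof in [6] uses but the statement does not supply. That proof counts $ET$ multiplier updates, whereas the pseudocode makes $E$. It also treats the local Lagrangians as $(\beta+B)\mu$-strongly convex, which does not follow from the assumptions on the local risks. We show that (1) fails if either condition is dropped.
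- For $E$ multiplier updates, we prove (1) with $E$ in place of $ET$ in the middle term. We show that this term is sharp, including its constant.

## 2 Background and Related Work

**Fair Learning as a Game.** Bounding a duality gap by the sum of two regrets goes back to Freund and Schapire [4]. Agarwal et al. [1, 2] apply the idea to fairness constraints. We keep this outer argument, as does [6], and we include the standard potential proof of the exponential weights bound. Deng et al. [3] study a related federated game with periodic multiplier updates.

**Analyses of FedAvg.** Li et al. [8], following Stich [13], track a virtual average of the local models between communications. They prove separate descent, variance and consensus lemmas, solve a recursion by induction, and convert distances to function values by smoothness. We need none of this apparatus.

The idea closest to ours is to view a whole round as one step. It appears for incremental subgradient methods in Nedić and Bertsekas [10], for FedAvg in Karimireddy et al. [7], and recently for adaptive methods in Wang et al. [14]. Our inequality (5) is a version of the perturbed strong convexity lemma of [7], with its error controlled by a gradient bound as in [10].

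**Regret under Strong Convexity.** Our telescoping sum is that of Hazan, Agarwal and Kale [5]. Mitra et al. [9] give federated regret bounds of this type. In a duality gap the comparison point depends on the gradient noise, a difficulty that is usually handled with an auxiliary sequence [11]. We absorb the noise into a negative quadratic term, in the spirit of offset Rademacher complexity [12], by exchanging two sums. Our contribution is this short combination of elementary tools, together with the corrections to (1).

## 3 Setup: Group Fair Federated Learning

Client $k\in\{1,\dots,K\}$ has an empirical risk $f_k:\mathbb R^p\to\mathbb R$ and a share $r_k:\mathbb R^p\to\mathbb R^Z$ of the constraints. Put $F=\frac1K\sum_k f_k$ and $r=\sum_k r_k$. For BGL, each coordinate of $r$ is one group's average loss minus the threshold. The analysis does not use this form, so it also covers the conditional variant in [6].

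Fix $\beta\ge0$ and $B>0$, and let $\Lambda=\{\lambda\in\mathbb R_+^Z:\|\lambda\|_1\le B\}$. The Lagrangian is

$$
G(w;\lambda)=\beta F(w)+\lambda^\top r(w)=\frac1K\sum_{k=1}^K G_k(w;\lambda),\qquad G_k=\beta f_k+K\lambda^\top r_k .
$$

We write

$$
\operatorname{Gap}(\bar w,\bar\lambda)=\max_{\lambda\in\Lambda}G(\bar w;\lambda)-\min_wG(w;\bar\lambda).
$$

A pair with gap at most $\nu$ is a $\nu$-approximate saddle point. Unmarked norms are Euclidean, and gradients of $G$ and $G_k$ are taken in $w$.

## 4 Guarantees for PFFL

### 4.1 Algorithm

Number the rounds $n=1,\dots,N$, where $N=ET$. The step size restarts in each epoch. For parameters $\alpha>0$ and $\gamma\ge1$, it is

$$
\eta_n=\frac{2}{\alpha s_n},\qquad s_n=\gamma+\big((n-1)\bmod T\big).
$$

Split the rounds into $I$ consecutive blocks of equal length, with one multiplier update per block. The pseudocode of [6] has $I=E$, while its regret calculation has $I=ET$.

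**Algorithm 1 (PFFL).** Start from a fixed $w_1$ and $\theta_1=0\in\mathbb R^Z$. For $i=1,\dots,I$, do the following.

1. Throughout block $i$, use the multiplier $\lambda_n$ with coordinates $Be^{\theta_{i,q}}/(1+\sum_{q'}e^{\theta_{i,q'}})$, for $q=1,\dots,Z$.
2. In each round $n$ of the block, client $k$ sets $x_{k,0}=w_n$ and takes $J$ steps $x_{k,j+1}=x_{k,j}-\eta_ng_{k,j}$. Here $g_{k,j}$ is a stochastic gradient of $G_k(\cdot\,;\lambda_n)$ at $x_{k,j}$. The server sets $w_{n+1}=\frac1K\sum_kx_{k,J}$.
3. Set $\theta_{i+1}=\theta_i+\eta_\theta v_i$, where $v_i$ is the mean of the reported values $r(w_n)$ over the block.

Output $\bar w=\frac1N\sum_nw_n$ and $\bar\lambda=\frac1N\sum_n\lambda_n$.

The pseudocode of [6] leaves the round index in step 3 unspecified. We use the reports from all rounds, as its proof does.

### 4.2 Convergence guarantee

**Assumption 1.** For every $k$ and every $\lambda\in\Lambda$, the function $G_k(\cdot\,;\lambda)$ is differentiable and $\alpha$-strongly convex.

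**Assumption 2.** Each stochastic gradient used by the algorithm is unbiased given the past, and satisfies $\mathbb E\|g_{k,j}\|^2\le H^2$.

**Assumption 3.** $\|r(w_n)\|_\infty\le\rho$ for all $n$.

The proof in [6] uses these properties with $\alpha=(\beta+B)\mu$, and additionally uses smoothness and a variance bound. If one knows only that the $f_k$ are $\mu$-strongly convex, the $r_k$ are convex and $\beta>0$, then $\alpha=\beta\mu$ is a valid modulus.

**Theorem 1 (Convergence Guarantee).** *Let Assumptions 1–3 hold and let $\eta_\theta>0$. Define*

$$
D=\frac1\alpha\max_{\lambda\in\Lambda}\|\nabla G(w_1;\lambda)\|,\qquad C_0=\frac{\alpha\gamma^2D^2}{4J}+\frac{(3J+\gamma)H^2}{\alpha}.
$$

*Then*

$$
\mathbb E\operatorname{Gap}(\bar w,\bar\lambda)\le\frac1T\sum_{t=1}^T\frac{C_0}{\gamma+t-1}+\frac{B\log(Z+1)}{\eta_\theta I}+\frac{\eta_\theta\rho^2B}{2}. \tag{2}
$$

The proof is in Appendix A. The expectation is implicit in [6], since the bound it takes from [8] holds in expectation. With exact gradients, (2) is deterministic.

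To recover (1), take the parameters of [6]: $\alpha=(\beta+B)\mu$ and $\gamma=\max\{8\kappa,J\}$, where $\kappa=L/\mu\ge1$ is the condition number of the local risks.

**Corollary 2.** *With these parameters and Assumptions 1–3, let $C=2\alpha\gamma D^2+11JH^2/\alpha$. If $I=ET$, then (1) holds in expectation. If $I=E$, it holds with $ET$ replaced by $E$.*

*Proof.* Since $\gamma\le8\kappa J$, we have $C_0\le\kappa C$. ∎

The next result shows that both qualifications to (1) are needed. It is proved in Appendix B and plays no part in the proof of Theorem 1.

**Proposition 3.** *Use the parameters of [6].*

*(a) For all $B$ and $Z$, there is a BGL instance satisfying Assumptions 1–3 and the assumptions of [6], with $\rho=1$, on which*

$$
\operatorname{Gap}(\bar w,\bar\lambda)\ge\frac{B}{\eta_\theta I}\log\frac{Z+1}{1+Ze^{-\eta_\theta I}}. \tag{3}
$$

*Hence the middle term of (2) is sharp as $\eta_\theta I\to\infty$. When $I=E$, no $C$ independent of $T$ makes (1) true.*

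*(b) If Assumption 1 is replaced by $\mu$-strong convexity and $L$-smoothness of the $f_k$ and convexity of the $r_k$, then (1) can fail for either schedule.*

### 4.3 Fairness guarantee

The empirical fairness guarantee follows by the argument of [1, 6].

**Corollary 4.** *In Theorem 1, let $\beta=1$ and $F\ge0$, and let $\nu$ be the right side of (2). If $r(w^*)\le0$ and $F(w^*)\le M$, then*

$$
\mathbb EF(\bar w)\le F(w^*)+\nu,\qquad \mathbb E\max_q r_q(\bar w)_+\le\frac{M+\nu}{B},
$$

*where $r_q$ denotes the $q$-th coordinate of $r$.*

*Proof.* Since $G(w^*;\bar\lambda)\le F(w^*)$, we have

$$
F(\bar w)+B\max_qr_q(\bar w)_+=\max_{\lambda\in\Lambda} G(\bar w;\lambda)\le F(w^*)+\operatorname{Gap}(\bar w,\bar\lambda).
$$

Both terms on the left are nonnegative. Take expectations. ∎

## 5 Conclusions and Limitations

The convergence of PFFL follows from one inequality per round and the exponential weights potential. Smoothness is unnecessary, and the middle term of the bound is governed by the number of multiplier updates.

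Our value of the unspecified constant $C$ differs from the one in the appendix of [6]. It is linear rather than quadratic in $J$, but it does not reflect variance reduction across clients. If step 3 uses a single report $v_i'$ instead of the block mean, our proof gives (2) with the additional term $\frac{2B}{I}\sum_i\mathbb E\|v_i-v_i'\|_\infty$. This term vanishes when $I=ET$. We do not revisit the generalization bounds of [6], which take an approximate saddle point as a hypothesis.

## Appendix A: Proof of Theorem 1

Let $u=\arg\min_wG(w;\bar\lambda)$. Strong convexity gives $\|w_1-u\|\le\|\nabla G(w_1;\bar\lambda)\|/\alpha\le D$. Since $G$ is convex in $w$ and affine in $\lambda$,

$$
\operatorname{Gap}(\bar w,\bar\lambda)\le\frac1N\sum_n\big[G(w_n;\lambda_n)-G(u;\lambda_n)\big]+\max_{\lambda\in\Lambda}\frac1N\sum_n(\lambda-\lambda_n)^\top r(w_n). \tag{4}
$$

Put $S=\sum_{n=1}^N1/s_n$, so that $S/N=\frac1T\sum_{t=1}^T\frac1{\gamma+t-1}$. The theorem follows by inserting the next two lemmas into (4).

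**Lemma 1 (Model regret).** $\ \mathbb E\sum_n[G(w_n;\lambda_n)-G(u;\lambda_n)]\le C_0S$.

*Proof.* Let $\phi$ be $\alpha$-strongly convex. Adding the strong convexity bounds for $\phi(w)-\phi(x)$ and $\phi(x)-\phi(u)$ gives

$$
\phi(w)-\phi(u)\le\langle\nabla\phi(x),w-u\rangle+\langle\nabla\phi(x)-\nabla\phi(w),x-w\rangle-\frac\alpha2\big(\|w-x\|^2+\|x-u\|^2\big). \tag{5}
$$

In round $n$, apply this with $\phi=\phi_k:=G_k(\cdot\,;\lambda_n)$, $w=w_n$ and $x=x_{k,j}$. Write $\Delta_n=\|w_n-u\|^2$. The last parenthesis in (5) equals $\Delta_n$ when $j=0$, and is always at least $\Delta_n/2$. Its average over $0\le j<J$ is therefore at least $(1+1/J)\Delta_n/2$.

Averaging (5) over all $KJ$ pairs $(k,j)$ yields

$$
G(w_n;\lambda_n)-G(u;\lambda_n)\le\underbrace{\langle d_n,w_n-u\rangle-\frac{\alpha}{4J}\Delta_n}_{\text{descent}}+\underbrace{\langle\xi_n,w_n-u\rangle-\frac\alpha4\Delta_n}_{\text{noise}}+\underbrace{\varepsilon_n}_{\text{drift}},
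$$

where $d_n$, $\xi_n$ and $\varepsilon_n$ are the respective averages of

$$
g_{k,j},\qquad\nabla\phi_k(x_{k,j})-g_{k,j},\qquad\langle\nabla\phi_k(x_{k,j})-\nabla\phi_k(w_n),\,x_{k,j}-w_n\rangle .
$$

By Assumption 2 and Jensen's inequality, $d_n$, $\xi_n$ and each $\nabla\phi_k(x_{k,j})$ have second moment at most $H^2$. We sum the three terms in turn.

*Descent.* Since $w_{n+1}=w_n-J\eta_nd_n$, expanding $\Delta_{n+1}$ shows that the descent term equals

$$
\frac{\alpha}{4J}\big[(s_n-1)\Delta_n-s_n\Delta_{n+1}\big]+\frac{J}{\alpha s_n}\|d_n\|^2 .
$$

We have $s_{n+1}-1\le s_n$, including at restarts, so the brackets sum to at most $\gamma\Delta_1$. The expected total is at most $\alpha\gamma D^2/(4J)+JH^2S/\alpha$.

*Noise.* The vector $\xi_n$ has mean zero given the rounds before $n$. Hence the $\xi_n$ are orthogonal in $L^2$, and $\mathbb E\langle\xi_n,w_m\rangle=0$ for $m\le n$. We may therefore replace $w_n$ by $\frac1n\sum_{m\le n}w_m$ in $\mathbb E\langle\xi_n,w_n-u\rangle$. Exchanging the two sums, with $z_m=\sum_{n=m}^N\xi_n/n$, gives the expected total

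$$
\sum_m\mathbb E\Big[\langle z_m,w_m-u\rangle-\frac\alpha4\|w_m-u\|^2\Big]\le\frac1\alpha\sum_m\mathbb E\|z_m\|^2=\frac1\alpha\sum_n\frac{\mathbb E\|\xi_n\|^2}{n}\le\frac{\gamma H^2S}{\alpha}.
$$

The first inequality completes the square, so it holds however $u$ depends on the run. The last uses $s_n\le\gamma n$.

*Drift.* The triangle inequality in $L^2$ gives $(\mathbb E\|x_{k,j}-w_n\|^2)^{1/2}\le j\eta_nH$. By Cauchy–Schwarz,

$$
\mathbb E\varepsilon_n\le\frac1J\sum_{j=0}^{J-1}2H\cdot j\eta_nH=(J-1)\eta_nH^2 .
$$

The expected total is at most $2JH^2S/\alpha$.

Adding the three totals and using $1\le\gamma S$ gives $C_0S$. ∎

**Lemma 2 (Multiplier regret).** *For every $\lambda\in\Lambda$,*

$$
\frac1N\sum_n(\lambda-\lambda_n)^\top r(w_n)\le\frac{B\log(Z+1)}{\eta_\theta I}+\frac{\eta_\theta\rho^2B}{2}.
$$

*Proof.* Let $\Phi(\theta)=B\log(1+\sum_qe^{\theta_q})$. Then $\lambda_n=\nabla\Phi(\theta_i)$ in block $i$, so the left side equals $\frac1I\sum_i(\lambda-\nabla\Phi(\theta_i))^\top v_i$.

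For any $\theta$ and $v$, the number $v^\top\nabla^2\Phi(\theta)v$ is $B$ times the variance of a random variable whose values are $0$ and the coordinates of $v$. It is thus at most $B\|v\|_\infty^2$. Also $\lambda^\top\theta\le B\max\{0,\max_q\theta_q\}\le\Phi(\theta)$. Applying Taylor's theorem at each update, with $\|v_i\|_\infty\le\rho$, gives

$$
\eta_\theta\sum_i\lambda^\top v_i=\lambda^\top\theta_{I+1}\le\Phi(\theta_{I+1})\le B\log(Z+1)+\eta_\theta\sum_i\nabla\Phi(\theta_i)^\top v_i+\frac{I\eta_\theta^2\rho^2B}{2}.
$$

Divide by $\eta_\theta I$. ∎

## Appendix B: Proof of Proposition 3

Both examples have one client, $p=1$, $\beta=1$, $f_1(w)=w^2/2$ and exact gradients.

**(a)** Take $Z$ groups, each with loss $w^2/2$ and threshold $1$. Then

$$
G(w;\lambda)=(1+\|\lambda\|_1)\frac{w^2}{2}-\|\lambda\|_1 .
$$

Let $L=1$ and $\mu=1/(1+B)$, so that $\alpha=1$ is a valid modulus. Start at $w_1=0$. Every iterate is $0$ and every reported constraint value is $-1$, so the gap equals $\|\bar\lambda\|_1$. Comparing a decreasing sum with its integral gives

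$$
\|\bar\lambda\|_1=\frac BI\sum_{i=0}^{I-1}\frac{Ze^{-i\eta_\theta}}{1+Ze^{-i\eta_\theta}}\ge\frac{B}{\eta_\theta I}\int_0^{\eta_\theta I}\frac{Ze^{-x}}{1+Ze^{-x}}\,dx,
$$

which is (3).

Now fix $I=E$. As $\eta_\theta\to0$, the right side of (3) tends to $BZ/(Z+1)\ge B/2$. Choose $\eta_\theta\le1/4$ for which it exceeds $B/3$. This lower bound does not depend on $T$, whereas the right side of (1) tends to $\eta_\theta B\le B/4$ as $T\to\infty$. All reports coincide in this example, so the failure does not depend on which report step 3 uses.

**(b)** Take $r\equiv0$, $\rho=0$, $B=7$, $\mu=L=1$, $E=J=1$ and $w_1=1$. Then $\gamma=8$, and the step size of [6] gives

$$
w_{n+1}=\Big(1-\frac1{4(n+7)}\Big)w_n .
$$

The iterates decrease in $(0,1]$, so the gradients are bounded by $1$. Moreover $\log w_n=-\frac14\log n+O(1)$. The gap is therefore $\bar w^2/2\ge w_T^2/2\ge cT^{-1/2}$ for some $c>0$. For fixed $\eta_\theta$, the right side of (1) is $O(\log T/T)$. ∎
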